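\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Adaptive Two-Sample Tests and Intransitive Cycles:\\ A Sharp $\sqrt n$ Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sample test that adapts to the shape of the data may declare each of several samples significantly smaller than the next, and the last smaller than the first. This paper determines how far such cycles can be avoided by translation-invariant tests on samples of common size $n$. For every sequence $k_n=o(\sqrt n)$ we construct a test that has no cycle of length at most $k_n$ and is asymptotically efficient against shifts at every density with finite variance and finite Fisher information. Conversely, every such efficient test has a cycle of length $o(\sqrt n)$. The converse needs only pointwise efficiency on an open subset of the two-parameter family generated by the loss that interpolates between quantiles and the mean.

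We also find the price of excluding longer cycles. Take a regular location--shape model and a compact region of shapes on which a certain curvature has maximum $\kappa>0$. Among tests of asymptotic level $\alpha<1/2$ with no cycle of length at most $\rho\sqrt n$, the least limiting worst-case loss of power is $\exp\{-(\sqrt2\,\pi\,\Phi^{-1}(1-\alpha)+o(1))/(\kappa\rho)\}$ as $\rho\to0$.
\end{abstract}

\section{Introduction}

Whether the mean or a quantile is the better summary of a sample depends on a density that is usually unknown. \citet{MDE25} join the two through the loss
\begin{equation}\label{eq:loss}
|y-q|-z(y-q)+\frac h2(y-q)^2 ,
\end{equation}
compute the asymptotic variance of its minimiser $\hat q(z,h)$, and ask for a procedure that moves between quantiles and the mean as the distribution requires. The difficulty is that changing $(z,h)$ generally changes the quantity being estimated; see also \citet{MDEO26}. \citet{BL75} accept this and compare different measures of location by their variances. Recent adaptive estimators avoid it by assuming symmetry \citep{CV25,WG26}.

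When two samples differ by a shift, the quantity being estimated cancels and symmetry is not needed. One can tune the procedure to the pair and attain the Fisher information bound, as foreseen by \citet{Stein56} and carried out by \citet{Hajek62} and \citet{Beran74}. Even the fixed normal scores test is never less efficient than the $t$-test \citep{CS58}.

The difficulty returns when there are more than two samples. Comparisons based on one number per sample, such as the mean or $\hat q(z,h)$, always agree with a ranking. Comparisons tuned to each pair need not. \citet{Lehmann63} noted that pairwise rank estimates of contrasts are incompatible, and \citet{BH02} showed that pairwise rank tests reproduce the cycles of Efron's dice. \citet{LG16} showed that transitive tests essentially compare a real-valued summary. The usual remedy is to analyse all samples jointly, but then the verdict on two samples depends on which others are present.

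These results describe particular intransitive tests, or the form of fully transitive ones. To our knowledge they leave the following question open:
\begin{quote}
How many samples can an efficient test compare, two at a time, with a guarantee that its verdicts agree with some ranking?
\end{quote}
For translation-invariant tests, we show that the answer is any number of smaller order than $\sqrt n$, and no more.

\section{Pairwise Tests and Their Cycles}\label{sec:def}

A \emph{test} is a sequence of Borel relations $\prec$ on $\R^n$, one for each $n$. We read $x\prec y$ as ``the sample $y$ is significantly larger than the sample $x$''. All tests are assumed translation invariant: adding one constant to all $2n$ observations does not change the verdict. No other structure is assumed.

A \emph{cycle} of length $k$ is a list of samples with $x^1\prec x^2\prec\dots\prec x^k\prec x^1$. The \emph{girth} $\gamma_n\in\{1,2,\dots,\infty\}$ is the least length of a cycle. Thus $\gamma_n>k$ exactly when the verdicts on any $k$ samples agree with some linear ranking of them.

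Write $f\oplus a=f(\cdot-a)$, and let $\pi_n(f,g)=\mathbb P(X\prec Y)$ for independent samples $X\sim f^{\otimes n}$ and $Y\sim g^{\otimes n}$. Fix $\alpha\in(0,1/2)$ and put $u=\Phi^{-1}(1-\alpha)$. A test has \emph{Pitman variance at most $v$} at $f$ if
\begin{equation}\label{eq:pitman}
\liminf_n\pi_n\big(f,f\oplus a_n/\sqrt n\big)\ge\Phi\big(a/\sqrt{2v}-u\big)
\qquad\text{whenever }a_n\to a>0 .
\end{equation}
For the $t$-test one can take $v=\sigma^2(f)$, the variance of $f$. Let $I(f)$ be the Fisher information for location. When $I(f)<\infty$, a test is \emph{efficient} at $f$ if $\limsup_n\pi_n(f,f)\le\alpha$ and \eqref{eq:pitman} holds with $v=1/I(f)$. This is the power envelope when the shape of $f$ is known.

One further notion is needed for Corollary~\ref{cor:weak}. Let $\mathcal F$ be the class of continuous, strictly positive densities with finite variance. We give it the metrisable topology of locally uniform convergence together with convergence of second moments. A test is \emph{stable} if each $f\in\mathcal F$ has a neighbourhood $U$ and constants $a_0>0$ and $N$ such that
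\[
\pi_n\big(g,g\oplus a_0/\sqrt n\big)\ge0.95\qquad\text{for all }g\in U,\ n\ge N .
\]
In words, shifts of order $n^{-1/2}$ are detected locally uniformly.

\section{Main Contributions}

The results are the following.
\begin{itemize}
\item[i)] For any $k_n=o(\sqrt n)$, there is a test with $\gamma_n>k_n$ that is efficient at every density with finite variance and finite Fisher information (Theorem~\ref{thm:upper}).
\item[ii)] Pointwise efficiency on an open part of a regular model with nonzero curvature forces $\gamma_n=o(\sqrt n)$ (Theorem~\ref{thm:lower}). The model generated by \eqref{eq:loss} is of this kind, so the threshold in i) is sharp (Corollary~\ref{cor:threshold}).
\item[iii)] In such models, we find the exact exponential rate, as $\rho\to0$, of the worst-case power that must be given up to have $\gamma_n>\rho\sqrt n$ (Theorem~\ref{thm:price}).
\item[iv)] For stable tests, the same threshold governs two weaker goals: improving uniformly on the $t$-test, and matching the better of the mean and the median up to a constant factor (Corollary~\ref{cor:weak}).
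\end{itemize}

Section~\ref{sec:construction} builds the adaptive test. Section~\ref{sec:cycles} gives two lemmas that produce cycles. Section~\ref{sec:geometry} introduces the curvature and proves ii) and iii). Section~\ref{sec:illustration} returns to quantiles and the mean, and Section~\ref{sec:conclusion} concludes.

\section{Adaptive Tests without Short Cycles}\label{sec:construction}

\begin{theorem}[Efficiency with large girth]\label{thm:upper}
Let $1\le k_n=o(\sqrt n)$. There is a stable test with $\gamma_n>k_n$ for all $n$ and the following properties.
\begin{enumerate}
\item[(a)] It is efficient at every density $f$ with finite variance and $I(f)<\infty$. If the variance is finite and $I(f)=\infty$, it has asymptotic level at most $\alpha$ and satisfies \eqref{eq:pitman} for every $v>0$.
\item[(b)] If $f$ and $g$ have finite variances and $g$ has the larger mean, then $\pi_n(f,g)\to1$ and $\pi_n(g,f)\to0$.
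\end{enumerate}
\end{theorem}

Part (b) shows that the test does not avoid cycles by refusing to compare samples of different shapes. The score is estimated from a growing list of moments, in the manner of \citet{Newey88}. The new ingredient is that the adaptive statistic is used only when the two estimated shapes are close.

\begin{proof}
\emph{Construction.} Choose $g_1,g_2,\dots\in C_c^\infty(\R)$, dense in $C_c^\infty(\R)$ for the norm $\|g\|_\infty+\|g'\|_\infty$. For $J\ge1$ put $g=(g_1,\dots,g_J)^\top$. For a law $P$ with mean $m$, and $Y\sim P$, define
\[
S=\mathbb E\,g(Y-m),\qquad \dot S=\mathbb E\,g'(Y-m),\qquad C=\operatorname{Cov}\,g(Y-m),
\]
\[
\iota=\max\big\{J^{-1},\ \dot S^\top(C+J^{-1}\mathrm{Id})^{-1}\dot S\big\},\qquad
\lambda=\iota^{-1}(C+J^{-1}\mathrm{Id})^{-1}\dot S .
\]
We write $S(x),\iota(x),\lambda(x)$ for their values at the empirical law of $x$. They are unchanged when $x$ is translated. They are also Lipschitz functions of finitely many smooth bounded moments about the mean.

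Taylor's formula therefore gives a constant $B_J\ge1$ such that $|g|,|\lambda|,\iota\le B_J$ and, for every $P$ with variance $\sigma^2$ and $X\sim P^{\otimes n}$,
\begin{gather}
\mathbb E\big(|S(X)-S|+|\lambda(X)-\lambda|+|\iota(X)-\iota|\big)\le B_J(1+\sigma)/\sqrt n,\label{eq:first}\\
\mathbb E\Big|S(X)-\frac1n\sum_ig(X_i-m)+(\bar X-m)\dot S\Big|\le B_J(1+\sigma^2)/n .\label{eq:second}
\end{gather}
Let $J=J_n\to\infty$ so slowly that $J^2B_J^4k_n/\sqrt n\to0$. Put $M=JB_J$ and $r_n=k_nB_JM/\sqrt n$, so that $r_n\to0$ and $\sqrt n\,r_n\to\infty$. Declare $x\prec y$ in either of two cases:
\begin{enumerate}
\item[(I)] $\bar y-\bar x>r_n$;
\item[(II)] $|S(y)-S(x)|+|\lambda(y)-\lambda(x)|\le M/\sqrt n$ and
\[
W(x,y):=\bar y-\bar x+\lambda(x)^\top\big(S(y)-S(x)\big)>u\sqrt{2/(n\,\iota(x))}.
\]
\end{enumerate}

\emph{Girth.} Consider a cycle of length $k\le k_n$. A step of type (II) has $\bar y-\bar x>-B_JM/\sqrt n=-r_n/k_n$. If the cycle contained a step of type (I), the increments of the mean would have a positive sum, which is impossible.

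So all steps are of type (II). The increments of the mean and of $S$ each sum to zero, and hence
\[
ku\sqrt{\frac2{nB_J}}<\sum_{i=1}^kW(x^i,x^{i+1})
=\sum_{i=1}^k\big(\lambda(x^i)-\lambda(x^1)\big)^\top\big(S(x^{i+1})-S(x^i)\big)\le\frac{k^2M^2}n .
\]
This gives $k>u\sqrt{2n}/(J^2B_J^{5/2})$, which exceeds $k_n$ for large $n$. For the finitely many other $n$, take the empty relation.

\emph{Power.} Let $P_n$ converge weakly, with second moments, to a law with density $f$ and mean $m$. Write $\iota_n,\lambda_n,\dot S_n,C_n$ for the population quantities at $P_n$ with $J=J_n$. We use the formula
\[
I(f)=\sup_{\psi\in C_c^\infty}\Big\{2\int\psi'f-\int\psi^2f\Big\}
\]
\citep[Section~4.4]{Huber81}. For each fixed $j$ and large $n$,
\[
\iota_n\ge2\dot S_{n,j}-C_{n,jj}-J^{-1}\longrightarrow 2\,\mathbb E_fg_j'(Y-m)-\Var_fg_j(Y-m).
\]
Hence $\liminf\iota_n\ge I(f)\ge1/\sigma^2(f)$. For large $n$ it follows that $\lambda_n^\top\dot S_n=1$ and $\iota_n\lambda_n^\top C_n\lambda_n\le1$.

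Let $X$ and $Y$ be independent samples from $P_n$, whose mean is $m_n$. By \eqref{eq:first} and \eqref{eq:second}, the sample means cancel to first order and
\[
\sqrt{n\iota_n/2}\;W(X,Y)=\sqrt{\frac{\iota_n}{2n}}\sum_{i=1}^n\lambda_n^\top\big(g(Y_i-m_n)-g(X_i-m_n)\big)+O_P\big(B_J^{5/2}/\sqrt n\big).
\]
The summands, with their normalising factor, are uniformly $o(1)$. By Lindeberg's theorem, the left side is tight and every limit law is $\mathcal N(0,\varsigma^2)$ with $\varsigma\le1$. By \eqref{eq:first}, $\iota(X)/\iota_n\to1$ in probability, and the closeness condition in (II) holds with probability tending to one.

Translating $Y$ by a bounded multiple $a_n/\sqrt n$ of $n^{-1/2}$ adds exactly that amount to $W$. It leaves the closeness condition unchanged, and (I) still has vanishing probability. So the asymptotic level is at most $\alpha$. For $a_0=\sqrt2\,\sigma(f)(u+2)$ the limiting power is at least $\Phi(2)>0.95$ along every such sequence $P_n$, which proves stability. If $I(f)=\infty$, then $\iota_n\to\infty$ and the power tends to one for every $a>0$.

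Now let $P_n$ have density $f$ for all $n$, with $I(f)<\infty$. The inequality $(\int\psi'f)^2\le I(f)\Var_f\psi$ gives $\iota_n\le I(f)$ and $\lambda_n^\top C_n\lambda_n\ge1/I(f)$ for large $n$. Thus $\iota_n\to I(f)$ and $\varsigma=1$, which proves (a).

Finally, $\bar y-\bar x>r_n$ implies $x\prec y$, and $x\prec y$ implies $\bar y-\bar x>-r_n$. Since $r_n\to0$, (b) follows.
\end{proof}

\section{From Populations to Cycles of Samples}\label{sec:cycles}

The first lemma turns a cycle of laws into a cycle of samples. The probability of each link has to be high, but it need not tend to one as the cycle grows. Bounds of this type appear in the voting paradox \citep{Usiskin64} and in density versions of Tur\'an's problem \citep{Nagy11}. We give a short proof with a convenient constant.

\begin{lemma}\label{lem:glue}
Let $Q_1,\dots,Q_k$ be laws on $\R^n$, with $k\ge3$ and $Q_{k+1}=Q_1$. Suppose $(Q_i\otimes Q_{i+1})\{x\prec y\}\ge0.9$ for all $i$. Draw $r$ independent samples from each $Q_i$. With probability at least $1-k(4/5)^r$, one sample from each group can be chosen to form a cycle. In particular $\gamma_n\le k$.
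\end{lemma}

\begin{proof}
Call a sample $x$ of group $i$ \emph{forward good} if $Q_{i+1}\{y:x\prec y\}\ge3/4$. Define \emph{backward good} in the same way with $Q_{i-1}$, where $Q_0=Q_k$. By Markov's inequality, each property fails with probability at most $0.4$.

Choose $x^1$ good in both directions. For $1<i<k$ in turn, choose $x^i$ forward good with $x^{i-1}\prec x^i$. Finally choose $x^k$ with $x^{k-1}\prec x^k\prec x^1$. Given the earlier choices, a single draw succeeds with probability at least $0.2$, $0.35$ and $0.5$ in the three cases. A union bound completes the proof.
\end{proof}

A \emph{path} is a family $(f_t)$ of strictly positive densities, indexed by a compact interval, such that $t\mapsto\sqrt{f_t}$ is continuous and piecewise $C^1$ in $L^2$. Its \emph{speed} is $s(t)=2\|\partial_t\sqrt{f_t}\|_2$, the standard deviation of its score.

\begin{lemma}\label{lem:path}
Let $(f_t)$ be a path whose endpoints are translates of each other by $A>0$. Let $v(t)$ be continuous and positive, with
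\begin{equation}\label{eq:cost}
\int\sqrt{v(t)}\,s(t)\,dt<A .
\end{equation}
Suppose that a test satisfies the following conditions.
\begin{enumerate}
\item[(i)] For each $t$, it has Pitman variance at most $v(t)$ at $f_t$.
\item[(ii)] There is $a^*$ such that, for all large $n$, each $t$ admits some $a\in(0,a^*]$ with $\pi_n(f_t,f_t\oplus a/\sqrt n)\ge0.95$.
\end{enumerate}
Then $\gamma_n=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Reparametrise the path, reversing it if necessary, so that $t\in[0,1]$ and $f_1\oplus A=f_0$. Write $f\to g$ when $\pi_n(f,g)\ge0.9$. This relation is preserved by a common translation. Fix a large constant $M$. Steps 1 to 3 are applied to each smooth piece of the path.

\emph{Step 1: a local inequality.} Along any subsequence, let $t_n\to t$, $M_n\to M'$ and $t_n^\pm=t_n\pm M_n/(2\sqrt n)$. For any shifts $b_n$ and any $c\in\R$,
\begin{equation}\label{eq:local}
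\liminf\pi_n(f_{t_n},f_{t_n}\oplus b_n)\ge\Phi(c)
\ \Longrightarrow\
\liminf\pi_n(f_{t_n^-},f_{t_n^+}\oplus b_n)\ge\Phi\big(c-M's(t)/\sqrt2\big).
\end{equation}
Indeed, $\sqrt n\,(f_{t_n^\pm}^{1/2}-f_{t_n}^{1/2})\to\pm\frac{M'}2\partial_t\sqrt{f_t}$ in $L^2$. By Le Cam's expansion, the log-likelihood ratio of the second pair of samples to the first converges under the first to $\mathcal N(-\varsigma^2/2,\varsigma^2)$, with $\varsigma^2=M'^2s(t)^2/2$. Its law does not depend on $b_n$. The Neyman--Pearson lemma gives \eqref{eq:local}.

\emph{Step 2: good cells.} Put
\[
a(t)=\sqrt{2v(t)}\,\big(Ms(t)/\sqrt2+u+3\big),\qquad
E_n=\big\{t:\ \pi_n(f_t,f_t\oplus a(t)/\sqrt n)\ge\Phi(Ms(t)/\sqrt2+2)\big\}.
\]
The set $E_n$ is closed, and by (i) each $t$ lies in it for all large $n$. So the Lebesgue measure of its complement tends to zero. Averaging over the offset, we find a grid of mesh $M/\sqrt n$ with only $o(\sqrt n)$ points outside $E_n$.

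Cut the interval halfway between grid points. Call a cell $[t^-,t^+]$ \emph{good} if it has full length and its centre $t$ is in $E_n$. For all large $n$, every good cell satisfies
\[
f_{t^-}\to f_{t^+}\oplus a(t)/\sqrt n .
\]
Otherwise a convergent subsequence of failing centres would contradict \eqref{eq:local}, because $\Phi(2)>0.9$.

\emph{Step 3: the other cells.} There are $o(\sqrt n)$ of these. Choose an integer $R$ with $M\sup s/(R\sqrt2)<1/4$, and divide each of them into $R$ equal parts. We have $\Phi^{-1}(0.95)-1/4>\Phi^{-1}(0.9)$. By (ii) and the same subsequence argument, for large $n$ each part $[t^-,t^+]$ satisfies $f_{t^-}\to f_{t^+}\oplus a/\sqrt n$ for some $a\in(0,a^*]$.

\emph{Step 4: closing the chain.} Joining these links gives a chain from $f_0$ to $f_1\oplus A_n$. It has at most $\sqrt n/M+o(\sqrt n)$ links, and
\[
0\le A_n\le\frac1M\int a(t)\,dt+o(1)=\int\sqrt v\,s\,dt+\frac{u+3}M\int\sqrt{2v}\,dt+o(1).
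\]
For large $M$, \eqref{eq:cost} shows that $A-A_n$ stays bounded away from zero. Cover this remaining distance by $\lceil\sqrt n(A-A_n)/M\rceil$ equal translations of $f_1$. Each has size $(M+o(1))/\sqrt n$, so by (i) each is a link when $M$ is large.

The chain now ends at $f_1\oplus A=f_0$. Lemma~\ref{lem:glue} gives $\limsup\gamma_n/\sqrt n\le(1+A)/M$, and $M$ is arbitrarily large.
\end{proof}

\paragraph{Remark.} These cycles are not confined to improbable data. Draw $\lceil3\log n\rceil$ samples from each population of the chain. By Lemma~\ref{lem:glue}, a cycle is then present with probability tending to one.

\section{Parameter Geometry and Efficiency}\label{sec:geometry}

\subsection{Curvature of a Location--Shape Model}

Let $f_\theta=p_\eta\oplus\mu$, where $\theta=(\mu,\eta)$, $\mu\in\R$, and the shape $\eta$ ranges over an open set $H\subset\R^d$.

\paragraph{Regularity assumptions.} We call the model \emph{regular} if the following hold.
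\begin{itemize}
\item[(A1)] The densities are strictly positive, $\theta\mapsto f_\theta$ is one-to-one, and $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2$.
\item[(A2)] The Fisher information matrix $G(\eta)$ is nonsingular and of class $C^1$.
\end{itemize}
Write $I(\eta)=I(p_\eta)$. Completing the square in the Fisher norm gives
\begin{equation}\label{eq:metric}
\|(\dot\mu,\dot\eta)\|_\eta^2=I(\eta)\big(\dot\mu+\omega_\eta(\dot\eta)\big)^2+|\dot\eta|_\eta^2 .
\end{equation}
Here $\omega$ is a one-form on $H$, and $|\cdot|_\eta$ is the information norm for the shape when $\mu$ is unknown. Let $\Omega=d\omega$, and define the \emph{curvature}
\[
\kappa(\eta)=\sqrt{I(\eta)}\,\max\big\{\Omega_\eta(e,e'):\ |e|_\eta=|e'|_\eta=1\big\}.
\]
The condition $\Omega=0$ is the classical integrability condition for making location orthogonal to shape by reparametrisation; see \citet{CR87}. Our concern is the effect of $\Omega\ne0$ on the length of cycles.

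We use two standard facts about regular models, both valid uniformly for $\theta$ in compact sets \citep[Proposition~2.1.2 and Theorems~2.5.1--2.5.2]{BKRW93}. First, with $\ell_\theta$ the score, $Z_n=n^{-1/2}\sum_iG^{-1}\ell_\theta(X_i)$ converges to $\mathcal N(0,G^{-1})$. The log-likelihood ratio of $\theta+w/\sqrt n$ to $\theta$ equals $\langle w,Z_n\rangle_\eta-\|w\|_\eta^2/2+o_P(1)$, uniformly for bounded $w$. Second, there is an estimator $\hat\theta=(\hat\mu,\hat\eta)$ with $\sqrt n(\hat\theta-\theta)=Z_n+o_P(1)$.

We may take $\hat\mu$ translation equivariant and $\hat\eta$ invariant. To do so, apply any such estimator to $x_2-x_1,\dots,x_n-x_1$ and add $x_1$ to its first coordinate. Conditioning on $x_1$ shows that the expansion is preserved.

For $w=(w_\mu,w_\eta)$ put $\xi_\eta(w)=\sqrt{I(\eta)}\,(w_\mu+\omega_\eta(w_\eta))$. For two samples put
\[
D=\sqrt{n/2}\,\big(\hat\theta(y)-\hat\theta(x)\big).
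\]
When both samples come from $f_\theta$, \eqref{eq:metric} shows that $\xi_\eta(D)$ and $|D_\eta|^2_\eta$ are asymptotically independent, with laws $\mathcal N(0,1)$ and $\chi^2_d$.

\paragraph{Remark.} If $\Omega=0$ and $H$ is simply connected, then $\omega=dc$ for some function $c$. Comparing the numbers $\hat\mu+c(\hat\eta)$ then gives an efficient test with no cycle. So the next theorem needs its curvature assumption.

\subsection{Efficiency Forces Short Cycles}

\begin{theorem}[Upper bound on the girth]\label{thm:lower}
In a regular model, let $O\subset H$ be an open set on which $\kappa$ is not identically zero. If a test has Pitman variance at most $1/I(\eta)$ at $p_\eta$ for each $\eta\in O$, then $\gamma_n=o(\sqrt n)$.
\end{theorem}

No uniformity in $\eta$ is assumed, and the level of the test plays no role.

\begin{proof}
Choose a closed ball $B\subset O$ on which $\kappa>0$, and $a_0$ with $\Phi(a_0\sqrt{I(\eta)/2}-u)>0.96$ on $B$. The sets
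\[
\big\{\eta\in B:\ \pi_n(p_\eta,p_\eta\oplus a_0/\sqrt n)\ge0.95\text{ for all }n\ge N\big\},\qquad N\ge1,
\]
are closed and cover $B$. By Baire's theorem one of them contains an open ball. By Stokes' theorem that ball contains a circle $\eta(t)$, $0\le t\le1$, with $\oint\omega\ne0$. Orient it so that $\oint\omega<0$.

For $L>0$, define $\mu(t)$ by $\mu(0)=0$ and $\dot\mu=L-\omega(\dot\eta)$, and put $f_t=p_{\eta(t)}\oplus\mu(t)$. The endpoints of this path are translates by $A=L-\oint\omega>L$. With $v=1/I$, \eqref{eq:metric} gives
\[
\int_0^1\sqrt v\,s\,dt=\int_0^1\sqrt{L^2+|\dot\eta|^2_\eta/I(\eta)}\;dt=L+O(1/L).
\]
This is less than $A$ for large $L$. Condition (i) of Lemma~\ref{lem:path} is the hypothesis, and condition (ii) holds by the choice of the ball.
\end{proof}

\subsection{The Price of Excluding Longer Cycles}

Let $K\subset H$ be compact and equal to the closure of its interior, and fix $b>0$. The shift $b\sqrt{2/(nI(\eta))}$ has envelope power $\Phi(b-u)$ at every shape. The \emph{deficit} of a test is
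\[
\limsup_n\ \sup_{\eta\in K}\Big\{\Phi(b-u)-\pi_n\Big(p_\eta,\ p_\eta\oplus b\sqrt{2/(nI(\eta))}\Big)\Big\}.
\]
Let $\delta(\rho)$ be the infimum of the deficit over all tests such that
\[
\limsup_n\sup_{\eta\in K}\pi_n(p_\eta,p_\eta)\le\alpha
\qquad\text{and}\qquad
\gamma_n>\rho\sqrt n\ \text{ for all large }n .
\]

\begin{theorem}[Exact exponent of the loss of power]\label{thm:price}
In a regular model with $\kappa_K:=\max_K\kappa>0$,
\[
\lim_{\rho\downarrow0}\ \rho\,\log\delta(\rho)=-\frac{\sqrt2\,\pi\,u}{\kappa_K}.
\]
\end{theorem}

\begin{proof}
Below, $o_\rho(1)$ denotes a quantity that tends to zero with $\rho$, uniformly in $n$. Fix $\eps\in(0,1)$.

\emph{Step 1: a test with small deficit.} Take a compact neighbourhood $K'\subset H$ of $K$ on which $\kappa\le(1+\eps)\kappa_K$. Put
\[
M^2=(1-\eps)\frac{2\sqrt2\,\pi u}{\kappa_K\,\rho}.
\]
Declare $x\prec y$ when
\[
\hat\eta(x),\hat\eta(y)\in K',\qquad \xi_{\hat\eta(x)}(D)>u,\qquad |D_\eta|_{\hat\eta(x)}\le M .
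\]
Uniformly on $K$, the level tends to $\alpha\,\mathbb P(\chi^2_d\le M^2)$. By equivariance, the deficit is
\begin{equation}\label{eq:deficit}
\Phi(b-u)\,\mathbb P(\chi_d^2>M^2)=\exp\{-(1+o_\rho(1))M^2/2\}.
\end{equation}

\emph{Step 2: its girth.} Suppose $x^1,\dots,x^k$ is a cycle with $k\le\rho\sqrt n$. Put $\eta_i=\hat\eta(x^i)$ and $\Delta_i=\eta_{i+1}-\eta_i$. The closed polygon with vertices $\eta_i$ has diameter $O(\rho M)=O(\sqrt\rho)$. Its length in the norm $|\cdot|_{\eta_1}$ is therefore
\[
\ell\le(1+o_\rho(1))\,kM\sqrt{2/n}.
\]
The increments of $\hat\mu$ sum to zero, so the inequalities $\xi(D)>u$ give
\begin{equation}\label{eq:sum}
\sum_i\omega_{\eta_i}(\Delta_i)\ge(1-o_\rho(1))\,ku\sqrt{2/(nI(\eta_1))}.
\end{equation}
To bound the left side from above, expand
\[
\omega_\eta(e)=\omega_{\eta_1}(e)+\Sigma(\eta-\eta_1,e)+\tfrac12\Omega_{\eta_1}(\eta-\eta_1,e)+o_\rho(1)\,|\eta-\eta_1|\,|e| ,
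\]
where $\Sigma$ is the symmetric part of the derivative of $\omega$ at $\eta_1$. Around the polygon, the first term sums to zero. The second sums to $-\frac12\sum_i\Sigma(\Delta_i,\Delta_i)=O(kM^2/n)$, and the last to $o_\rho(1)\ell^2$.

For the third term we follow Hurwitz's proof of the isoperimetric inequality. Parametrise the polygon by arc length and let $\bar\eta$ be its average. The Cauchy--Schwarz and Wirtinger inequalities give
\[
\frac12\sum_i\Omega_{\eta_1}(\eta_i-\eta_1,\Delta_i)
=\frac12\int_0^\ell\Omega_{\eta_1}(\eta-\bar\eta,\dot\eta)\,dt
\le\frac{\kappa(\eta_1)}{\sqrt{I(\eta_1)}}\cdot\frac{\ell^2}{4\pi}.
\]
Comparing with \eqref{eq:sum}, we obtain
\[
u\le(1+\eps+o_\rho(1))\,\kappa_K\frac{\sqrt2\,M^2k}{4\pi\sqrt n}+O\Big(\frac{M^2}{\sqrt n}\Big)
\le(1-\eps^2+o_\rho(1))\,u+O\Big(\frac{M^2}{\sqrt n}\Big).
\]
For small fixed $\rho$ and large $n$ this is impossible. With \eqref{eq:deficit}, and letting $\eps\to0$, we conclude that $\limsup\rho\log\delta(\rho)\le-\sqrt2\,\pi u/\kappa_K$.

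\emph{Step 3: a nearly efficient test rarely misses a rejection.} Now take any test in the definition of $\delta(\rho)$, with deficit $\delta$. Let $\theta_n\to\theta$ with shapes in $K$, and let $P_0$ be the joint law of two samples from $f_{\theta_n}$. If $w_n\to w$, the pair of parameters $(\theta_n-w_n/\sqrt{2n},\ \theta_n+w_n/\sqrt{2n})$ gives a law contiguous to $P_0$, with log-likelihood ratio
\begin{equation}\label{eq:lan}
\langle w,D\rangle_\eta-\|w\|_\eta^2/2+o_P(1).
\end{equation}
Take $w_n=(b/\sqrt{I(\eta_n)},0)$, and let $\Lambda$ be the likelihood ratio. Then $\log\Lambda=b\,\xi_\eta(D)-b^2/2+o_P(1)$. By translation invariance, the power of the test at this alternative is the power that appears in the deficit.

Put $c=e^{bu-b^2/2}$. The test $\{\Lambda>c\}$ has limiting level $\alpha$ and limiting power $\Phi(b-u)$. Therefore
\[
\limsup_n\ \mathbb E_0\big[(\mathbf 1\{\Lambda>c\}-\mathbf 1\{X\prec Y\})(\Lambda-c)\big]\le\delta .
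\]
The integrand is nonnegative, and it is at least $c(e^{b\eps}-1)$ when $X\not\prec Y$ and $\Lambda>ce^{b\eps}$. Hence
\begin{equation}\label{eq:miss}
\limsup_nP_0\big\{X\not\prec Y,\ \xi_\eta(D)>u+\eps\big\}\le\frac{\delta}{c(e^{b\eps}-1)} .
\end{equation}

\emph{Step 4: a closed curve of parameters.} Fix an interior point $\eta_0$ of $K$ with $\kappa_0=\kappa(\eta_0)>0$. The maximum defining $\kappa_0$ is attained at a pair $e,e'$ that is orthonormal for $|\cdot|_{\eta_0}$. Put
\[
\eta(t)=\eta_0+r(e\cos2\pi t+e'\sin2\pi t),\qquad r^2=\frac{\sqrt2\,\rho\,(u+4\eps)}{\pi\kappa_0}.
\]
For small $\rho$, the disc bounded by this circle lies in $K$. By Stokes' theorem, $\oint\omega=(1+o_\rho(1))\pi r^2\kappa_0/\sqrt{I(\eta_0)}$.

Define $\mu(t)$ by $\mu(0)=0$ and $\dot\mu+\omega(\dot\eta)=\oint\omega$. Then $\theta(t)=(\mu(t),\eta(t))$ is a closed curve on $[0,1]$. The vector $w(t)=\dot\theta(t)/(\sqrt2\rho)$ satisfies, uniformly in $t$,
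\begin{equation}\label{eq:w}
\xi_{\eta(t)}(w(t))=u+4\eps+o_\rho(1),\qquad
\frac{\|w(t)\|_{\eta(t)}^2}2=(1+o_\rho(1))\frac{\sqrt2\,\pi(u+4\eps)}{\kappa_0\,\rho}.
\end{equation}
We take $\rho$ so small that the first quantity exceeds $u+3\eps$, and put $V=\max_t\|w(t)\|_{\eta(t)}$.

\emph{Step 5: a cycle of samples.} Let $k=\lfloor\rho\sqrt n\rfloor$ and $\theta^i=\theta(i/k)$. Let $Q_i$ be the law $f_{\theta^i}^{\otimes n}$ conditioned on the event
\[
\sqrt n\,\|\hat\theta-\theta^i\|_{\eta(i/k)}\le\eps .
\]
The probability of this event tends to $q=\mathbb P(\chi^2_{d+1}\le\eps^2)>0$, uniformly in $i$. The conditioning removes the sampling noise in $\xi(D)$, which would otherwise change the constant.

Consider a subsequence with $i/k\to t$, and let $\theta_n$ be the midpoint of $\theta^i$ and $\theta^{i+1}$. Then $w_n=\sqrt{n/2}\,(\theta^{i+1}-\theta^i)\to w(t)$. When both conditioning events hold and $n$ is large, $\|D-w(t)\|_{\eta(t)}<2\eps$. In that case $\xi_{\eta(t)}(D)>u+\eps$, and the leading part of \eqref{eq:lan} is at most $V^2/2+2\eps V$.

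Changing measure to $P_0$, and using contiguity to discard the remainder in \eqref{eq:lan}, we obtain from \eqref{eq:miss}
\[
\limsup_n\ \max_i\ (Q_i\otimes Q_{i+1})\{x\not\prec y\}\le\frac{\delta\,e^{V^2/2+2\eps V}}{q^2c\,(e^{b\eps}-1)} .
\]
If the right side were below $0.1$, Lemma~\ref{lem:glue} would give $\gamma_n\le\rho\sqrt n$ for all large $n$. Hence $\delta(\rho)\ge c_\eps e^{-V^2/2-2\eps V}$, where $c_\eps>0$ does not depend on $\rho$. By \eqref{eq:w},
\[
\liminf_{\rho\downarrow0}\rho\log\delta(\rho)\ge-\sqrt2\,\pi(u+4\eps)/\kappa_0 .
\]
Let $\eps\to0$ and $\kappa_0\to\kappa_K$.
\end{proof}

\paragraph{Interpretation.} Every link of a cycle spends a fixed amount of location, of order $n^{-1/2}$. A loop of $k$ links through the space of shapes recovers an amount proportional to its area, of order $k^2/n$. The two balance when $k$ is of order $\sqrt n$, and the factor $\pi$ comes from the isoperimetric inequality. Letting $n\to\infty$ first, a small deficit $\delta$ allows about $\sqrt2\,\pi u\sqrt n/(\kappa_K\log(1/\delta))$ samples to be ranked consistently. The exponent does not depend on the alternative $b$.

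\section{Illustration: Between Quantiles and the Mean}\label{sec:illustration}

\subsection{The Model Generated by the Smoothed Quantile Loss}

For $|z|<1$ and $h>0$, let
\[
p_{z,h}(y)=Z(z,h)^{-1}\exp\big(-|y|+zy-hy^2/2\big).
\]
When $(z,h)$ is known, the estimator $\hat q(z,h)$ of \citet{MDE25} is the maximum likelihood estimator of location. Efficiency in this model therefore means doing as well as their estimator does with the correct tuning.

Let $m$, $\sigma^2$ and $m_2$ be the mean, variance and second moment of $p_{z,h}$, and put $p_0=p_{z,h}(0)=1/Z$. At $\mu=0$ the scores for $\mu,z,h$ are
\[
\psi(y)=\sgn(y)-z+hy,\qquad y-m,\qquad -(y^2-m_2)/2 .
\]
They are linearly independent. The parameter $\mu$ is identified as the point where the density is not differentiable, and $G$ is real analytic in $(z,h)$. So the model is regular.

Integration by parts gives $\mathbb E[\psi g]=\mathbb Eg'$ for polynomials $g$, and
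\[
I=2p_0+h,\qquad\omega=\frac{dz-m\,dh}{I}.
\]
The direction $dz=m\,dh$, on which $\omega$ vanishes, is that of the lines found by \citet{MDE25} along which the target of $\hat q(z,h)$ stays fixed. From $\partial_zm=\sigma^2$, $\partial_zp_0=-p_0m$ and $\partial_hp_0=p_0m_2/2$, we get
\[
\Omega=\frac{1-h\sigma^2-p_0m_2}{I^2}\;dz\wedge dh,\qquad
\kappa=\frac{|1-h\sigma^2-p_0m_2|}{I\sqrt{\det G}} .
\]
As $h\downarrow0$, the density tends to an asymmetric Laplace density, and $p_0m_2\to(1+3z^2)/(1-z^2)$. Hence
\[
1-h\sigma^2-p_0m_2\longrightarrow-\frac{4z^2}{1-z^2}.
\]
This analytic function of $(z,h)$ is thus not identically zero, so $\kappa>0$ on a dense open set. Theorem~\ref{thm:lower} applies to every nonempty open set of pairs $(z,h)$, and Theorem~\ref{thm:price} to every nonempty $K$ that it allows.

\begin{corollary}[The $\sqrt n$ threshold]\label{cor:threshold}
For a sequence $k_n\ge1$, the following are equivalent.
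\begin{enumerate}
\item[(a)] $k_n=o(\sqrt n)$.
\item[(b)] Some test with $\gamma_n>k_n$ for all $n$ is efficient at every density with finite variance and finite Fisher information.
\item[(c)] Some test with $\gamma_n>k_n$ for all $n$ is efficient at $p_{z,h}$ for all $(z,h)$ in a nonempty open set.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Theorem~\ref{thm:lower} gives (c)$\Rightarrow$(a).
\end{proof}

\subsection{Weaker Forms of Adaptation}

For stable tests, the threshold does not come from insisting on full efficiency. Let $q_f$ be the median of $f$.

\begin{corollary}\label{cor:weak}
A stable test has $\gamma_n=o(\sqrt n)$ under either of the following conditions.
\begin{enumerate}
\item[(a)] For some constant $C$, its Pitman variance is at most $C\min\{\sigma^2(f),\,1/(4f(q_f)^2)\}$ at every $f\in\mathcal F$.
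\item[(b)] Its Pitman variance is at most $\sigma^2(f)$ at every $f\in\mathcal F$. For some $\eps\in(0,1)$, it is at most $(1-\eps)\sigma^2(f)$ on a nonempty open set $U\subset\mathcal F$.
\end{enumerate}
For any $k_n=o(\sqrt n)$, the test of Theorem~\ref{thm:upper} satisfies both conditions and has $\gamma_n>k_n$.
\end{corollary}

\begin{proof}
The paths below are continuous in $\mathcal F$, so stability and compactness give condition (ii) of Lemma~\ref{lem:path}. We use the mixture path $f\cos^2t+g\sin^2t$, $0\le t\le\pi/2$. By the Cauchy--Schwarz inequality, the derivative of its square root is at most $(f\sin^2t+g\cos^2t)^{1/2}$ in absolute value. So its speed is at most $2$. Let $\varphi_\beta$ be the $\mathcal N(0,\beta^2)$ density.

(a) Take the mixture path from $\varphi_\beta$ to $\varphi_\beta\oplus1$, so that $A=1$. Its variance is at most $\beta^2+1/4$. For $t\ne\pi/4$, its density at the median tends to infinity as $\beta\to0$. By dominated convergence the integral in \eqref{eq:cost} tends to zero, and Lemma~\ref{lem:path} applies.

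(b) We integrate along an exponential family, as in the information inequality method of \citet{HL51}. For a continuous density $g$ of compact support, let $g_t\propto e^{ty}g(y)$ have mean $m_t$ and variance $\sigma_t^2=dm_t/dt$. Such densities approximate every member of $\mathcal F$. We can therefore choose $g$ and $t_0>0$ with $g_t*\varphi_\beta\in U$ whenever $|t|\le t_0$ and $0<\beta\le t_0$. Let $\chi$ be continuous and supported on $[-t_0,t_0]$, with $0\le\chi\le1$ and $\chi(0)=1$.

For $T>t_0$ put $A=m_T-m_{-T}$. Follow the path $g_t*\varphi_\beta$ from $-T$ to $T$, with $v=(1-\eps\chi(t))(\sigma_t^2+\beta^2)$. Its score is a conditional expectation of the bounded score of $g_t$, so its speed is at most $\sigma_t$. Then follow the mixture path to $(g_{-T}*\varphi_\beta)\oplus A$, with $v$ equal to the variance. The two ends of this second piece have the same mean, so $v\le\max\sigma_{\pm T}^2+\beta^2$ on it.

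As $\beta\to0$, the upper limit of the integral in \eqref{eq:cost} is at most
\[
A-\int\big(1-\sqrt{1-\eps\chi(t)}\big)\sigma_t^2\,dt+\pi\max\sigma_{\pm T}.
\]
The middle integral is positive and does not depend on $T$. The last term tends to zero as $T\to\infty$, because $g_{\pm T}$ concentrates at an end of the support. So \eqref{eq:cost} holds for large $T$ and small $\beta$.

For the last assertion, $1/I(f)$ is at most both $\sigma^2(f)$ and $1/(4f(q_f)^2)$, by the Cauchy--Schwarz inequality. The function $I\sigma^2$ is lower semicontinuous on $\mathcal F$ and exceeds one at every non-normal density. This supplies the open set in (b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Adapting to the shape of a distribution has a cost that cannot be seen with two samples. Among translation-invariant tests, full efficiency is compatible with a consistent ranking of any $o(\sqrt n)$ samples, and with no larger order. In regular models with curvature, ranking $\rho\sqrt n$ samples costs an amount of power that is exponentially small in $1/\rho$. The exponent is determined by the level and the largest curvature.

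The results are asymptotic and concern samples of equal size. The test of Theorem~\ref{thm:upper} uses a slowly growing number of moments, and we make no claim about its behaviour at moderate $n$. Theorem~\ref{thm:price} gives the exponent as $\rho\to0$ in finite-dimensional models. The exact value of $\delta(\rho)$ for fixed $\rho$ remains open, as does its analogue for infinite-dimensional classes of shapes.

\end{document}
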